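\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\OO}{\mathcal O}
\newcommand{\Sl}{\mathcal S}
\newcommand{\iu}{\mathrm i}
\newcommand{\eu}{\mathrm e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[Truncated matrix Laurent series]{Truncated matrix Laurent series, their spurious eigenvalues, and the scope of the Jentzsch--Szeg\H{o} theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47A56, 30B30, 30C15, 15A80, 65H17}

\begin{abstract}
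By theorems of Jentzsch and Szeg\H{o}, the zeros of the truncations of a power series accumulate on the whole circle of convergence. We study the same question for the eigenvalues of matrix-valued Taylor and Laurent series. Let $f$ be holomorphic in a disk or an annulus, with a singular point on the outer circle. We show that Jentzsch's theorem holds for all matrix functions on that domain with determinant $f$, of all sizes, if and only if $f$ is transcendental over the functions that extend across the circle. In that case we also bound the density of the eigenvalues from below. In the algebraic case we construct a matrix function with determinant $f$ whose truncations have eigenvalues accumulating at only finitely many points of the circle. Finally, for regular matrix functions with holonomic entries, we prove that the eigenvalues that stay away from zero and infinity equidistribute on finitely many circles. The radii and weights of these circles are the roots and multiplicities of an explicit tropical polynomial.
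\end{abstract}

\maketitle

\section{Introduction}

A basic fact about the truncations of a power series was discovered by Jentzsch more than a century ago: if the radius of convergence is finite and positive, then every point of the circle of convergence is a limit of their zeros~\cite{Je}. In 1922, Szeg\H{o} showed that along a subsequence the zeros are equidistributed on that circle~\cite{Sz}. These theorems were later extended to best approximants~\cite{BSS}, to many other sequences of polynomials~\cite{AB}, and to analytic curves~\cite{CL}.

In computational mathematics the same question arises for matrices. A common way of solving a nonlinear eigenvalue problem $F(z)v=0$ is to replace $F$ by a matrix polynomial~\cite{GT}, and most eigenvalues of this polynomial are spurious. Effenberger and Kressner discussed the location of the spurious eigenvalues for Chebyshev interpolation~\cite{EK}. For a fixed matrix polynomial, tropical roots give cheap estimates of the moduli of the eigenvalues~\cite{GS,NST}. In 2021, Negri Porzio, Noferini and Robol extended tropical roots to matrix Laurent series~\cite{NNR}. They proved that well-separated tropical roots localize eigenvalues when the relevant coefficients are well conditioned. They also showed that the extreme values $\alpha_{\pm\infty}$, which may be tropical roots of infinite multiplicity, are the radii of convergence. For scalar series, the Jentzsch--Szeg\H{o} theorem says which zeros correspond to these values. It is natural to ask what happens for matrices.

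Let $F=\sum_j B_jz^j$ be an $n\times n$ power series with radius of convergence $R$ and truncations $P_k$. If $|\det B_k|^{1/k}\to R^{-n}$ along a subsequence, then Szeg\H{o}'s argument applies directly to $\det P_k$. In applications, however, the nonlinear part of $F$ often has low rank, and then $\det B_k=0$ for all large $k$. Some hypothesis is needed, since the truncations of a unit triangular function have no eigenvalues at all. The obvious candidate is that $\det F$ should have a singular point on the circle $|z|=R$.

The goal of this paper is to determine how far this hypothesis suffices. Under it, the outcome depends on whether $f=\det F$ satisfies a polynomial equation whose coefficients extend holomorphically across the circle.
\begin{itemize}
\item If it does not, then the eigenvalues of the truncations accumulate on the whole circle. Moreover, along a subsequence, $P_{k-1}$ and $P_k$ together have at least the density of eigenvalues predicted by Szeg\H{o}'s theorem (Theorem~\ref{thm:trans}). Nothing is assumed on the ranks or condition numbers of the coefficients.
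\item If it does, then there is a matrix function with the same domain and determinant, of a size depending on $f$, for which the eigenvalues accumulate at only finitely many points of the circle (Theorem~\ref{thm:alg}). For $f=1/(1-z)$, size five is enough.
\end{itemize}
We then consider regular functions whose entries are holonomic, that is, satisfy linear differential equations with polynomial coefficients. For these we find the limit distribution of the eigenvalues in $\C\setminus\{0\}$, and it is described by the roots of a tropical polynomial (Theorem~\ref{thm:law}). In particular, for holonomic functions the obvious hypothesis does suffice.

Several of our tools are borrowed. The use of subharmonic limits is standard in the scalar theory~\cite{AB,BSS}. The counterexamples combine the classical construction of overconvergent series~\cite{Po}, majority voting~\cite{vN}, and the universality of the determinant~\cite{Va}. The passage from a differential equation to an equation for a limit potential follows Bergkvist and Rullg\aa rd~\cite{BR}. For rational $F$, the determinants $\det P_k$ form a linear recurrent sequence, and limits of zeros of such sequences were described in~\cite{BKW}.

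Section~\ref{sec:prelim} contains the notation and three lemmas on subharmonic functions. Section~\ref{sec:JS} treats the transcendental and the algebraic case, and Section~\ref{sec:hol} treats holonomic functions. In Section~\ref{sec:appl} we apply the results to perturbed problems, to problems in split form, and to Chebyshev series.

\section{Truncations and their eigenvalues}\label{sec:prelim}

\subsection{Notation}
We write $\D$ for the open unit disk, $\C^*=\C\setminus\{0\}$, and $\omega_r$ for the uniform probability measure on $|z|=r$. Let $\Omega$ be a disk $\{|z|<R\}$ or an annulus $\{R_1<|z|<R\}$, with outer circle $\Gamma=\{|z|=R\}$. For a disk we put $R_1=0$. We assume $R<\infty$ unless otherwise stated.

Let $F(z)=\sum_{j\in\Z}B_jz^j$ be holomorphic in $\Omega$, with $B_j\in\C^{n\times n}$. We always assume that $F$ is \emph{regular}, i.e., $\det F\not\equiv0$. Put
\[
P_k(z)=\sum_{|j|\le k}B_jz^j,\qquad T_k^\pm(z)=\sum_{\pm j>k}B_jz^j,\qquad q_k=\det P_k .
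\]
The same truncation of a scalar function $x$ is denoted by $x_{[k]}$. Since $q_k\to\det F$ in $\Omega$, we have $q_k\not\equiv0$ for large $k$. The eigenvalues of $P_k$ in $\C^*$ are the zeros of $q_k$, and $N_k$ is the measure on $\C^*$ that counts them with multiplicity. A point is a \emph{cluster point} if each of its neighbourhoods contains an eigenvalue of $P_k$ for infinitely many $k$. By Hurwitz's theorem, the cluster points in $\Omega$ are eigenvalues of $F$.

\begin{definition}
Let $\Omega_\varepsilon=\Omega\cup\{R\le|z|<R+\varepsilon\}$, and let $\OO$ be the ring of functions that are holomorphic in $\Omega_\varepsilon$ for some $\varepsilon>0$. A function holomorphic in $\Omega$ is \emph{algebraic over $\OO$} if it is a root of a nonzero polynomial with coefficients in $\OO$. Otherwise it is \emph{transcendental over $\OO$}.
\end{definition}

A function algebraic over $\OO$ has finitely many singular points on $\Gamma$, and a Puiseux expansion at each of them. Hence a single logarithmic or essential singularity on $\Gamma$ makes a function transcendental, and so does a natural boundary.

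\subsection{Exponential rates}
For a subharmonic function $u$, let $\mu_u=\frac1{2\pi}\Delta u$ be its Riesz measure. We recall the following compactness result.

\begin{lemma}[{\cite[Theorems 3.2.12 and 3.2.13]{Ho}}]\label{lem:compact}
Let $u_k$ be subharmonic and locally uniformly bounded above in a domain. Then either $u_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence, $\mu_{u_k}\to\mu_u$ weakly, $\nabla u_k\to\nabla u$ in $L^1_{\rm loc}$, and $\limsup_k\max_Ku_k\le\max_Ku$ for every compact set $K$.
\end{lemma}

A \emph{rate} of a sequence $(g_k)$ of holomorphic functions is a subsequential limit of $k^{-1}\log|g_k|$ in this sense, the value $-\infty$ being allowed. Rates of several sequences are always taken along a common subsequence. Passing to almost everywhere convergence, we see that the rate of a finite sum is at most the largest rate of its terms. Equality holds almost everywhere on the set where exactly one term has the largest rate. Recall also that an inequality between subharmonic functions holds everywhere if it holds almost everywhere.

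For $R_1<r<R$ we have $\|P_k(z)\|\le C\max(|z|/r,r/|z|)^k$. Hence Lemma~\ref{lem:compact} applies to $(q_k)$ in $\C^*$. Every rate $u$ of $(q_k)$ vanishes in $\Omega\cap\C^*$, and $\mu_u$ is the corresponding weak limit of $N_k/k$.

\begin{lemma}\label{lem:few}
Let $U\subset\C^*$ be an open disk centered on $\Gamma$. If $N_k(U)=o(k)$, then $q_k$ converges locally uniformly in $U$. In particular, every singular point of $\det F$ on $\Gamma$ is a cluster point.
\end{lemma}
\begin{proof}
Every rate of $(q_k)$ is harmonic in $U$ and vanishes in $U\cap\Omega$, so it vanishes in $U$. Thus every rate $v$ of $(q_k-q_{k-1})$ satisfies $v\le0$ in $U$. We have $v<0$ in $U\cap\Omega$, because the truncations converge geometrically there. By the maximum principle, $v<0$ in $U$. Lemma~\ref{lem:compact} now gives $\limsup_k\max_K|q_k-q_{k-1}|^{1/k}<1$ for every compact $K\subset U$.
\end{proof}

The next lemma identifies the density of the eigenvalues on $\Gamma$ with a normal derivative.

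\begin{lemma}\label{lem:normal}
Let $u$ be subharmonic near the unit circle and vanish on its inner side. Then $u(\eu^{t+\iu\theta})/t$ converges in $L^1(d\theta)$, as $t\downarrow0$, to a function $\varrho_u$. The restriction of $\mu_u$ to the circle is $\varrho_u\,\omega_1$. In particular, $\varrho_u\ge0$.
\end{lemma}
\begin{proof}
On a thin annulus around the circle write $u(z)=h(z)+\int\log|z-\zeta|\,d\mu(\zeta)$, where $h$ is harmonic and $\mu$ is a finite measure carried by $|\zeta|\ge1$. Let $z=\eu^{t+\iu\theta}$ with $t>0$ small. Since $u(1/\bar z)=0$,
\[
u(z)=h(z)-h(1/\bar z)+t\,\mu(\C)-\int G(z,\zeta)\,d\mu(\zeta),\qquad G(z,\zeta)=\log\Bigl|\frac{1-z\bar\zeta}{z-\zeta}\Bigr| .
\]
The function $G$ is nonnegative, and its mean over $\theta$ is $\min(t,\log|\zeta|)\le t$. It vanishes if $|\zeta|=1$, while $G/t$ converges uniformly in $\theta$ for each fixed $|\zeta|>1$. Dominated convergence gives the limit in $L^1$.

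Now let $\phi(\theta)$ be smooth and periodic, and let $\chi$ be smooth and compactly supported, with $\chi(0)=1$. Then
\[
2\pi\int\phi(\theta)\chi(t/\delta)\,d\mu_u=\iint u\,\bigl(\phi''(\theta)\chi(t/\delta)+\delta^{-2}\phi(\theta)\chi''(t/\delta)\bigr)\,dt\,d\theta .
\]
As $\delta\to0$, the left side tends to $2\pi\int_{|z|=1}\phi\,d\mu_u$. The right side tends to $\int\phi\varrho_u\,d\theta$, because $\int_0^\infty s\chi''(s)\,ds=1$.
\end{proof}

\section{The Jentzsch--Szeg\H{o} theorem for matrix-valued functions}\label{sec:JS}

In the proofs, lemmas and example of this section we scale the variable so that $R=1$.

\subsection{A scalar test}
Let $z_0\in\Omega$ be such that $F(z_0)$ is invertible. We call
\[
\varphi(z)=\tr\bigl(F(z_0)^{-1}F(z)\bigr)=\sum_{j\in\Z}\varphi_jz^j
\]
the \emph{probe} of $F$ at $z_0$. The next theorem assumes that some probe has outer radius of convergence $R$. In the language of~\cite{NNR}, the tropicalization of this probe has $\alpha_{+\infty}=R$.

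\begin{theorem}\label{thm:probe}
Suppose that some probe satisfies $|\varphi_k|^{1/k}\to1/R$ along an infinite set $\mathcal K$ of positive integers. Then:
\begin{enumerate}
\item For every open set $U\subset\C^*$,
\begin{equation}\label{eq:szego}
\liminf_{k\in\mathcal K}\frac{N_{k-1}(U)+N_k(U)}{k}\ge\omega_R(U).
\end{equation}
In particular, every point of $\Gamma$ is a cluster point.
\item If the ratio of consecutive elements of $\mathcal K$ tends to $1$, then a subsequence of $N_k/k$ converges weakly to a measure $\mu\ge\omega_R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $r\in(R_1,1)$ and let $\mathcal A=\{\sqrt r<|z|<1\}$. In $\mathcal A$, the entries of $T_k^+$ have rates at most $\log|z|$, and those of $T_k^-$ have rates at most $\log(r/|z|)<\log|z|$. Expanding the determinant around $F(z)$, we get
\[
q_k-q_{k-1}=z^k\psi_k+e_k,\qquad \psi_k(z)=\tr\bigl(\adj F(z)\,B_k\bigr),
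\]
where every rate of $(e_k)$ is at most $\max(2\log|z|,\log(r/|z|))<\log|z|$.

Every rate of $(\psi_k)$ is nonpositive in $\Omega$, since $\limsup\|B_k\|^{1/k}\le1$. Moreover, $\psi_k(z_0)=\varphi_k\det F(z_0)$. By Lemma~\ref{lem:compact}, a rate taken along $\mathcal K$ vanishes at $z_0$, and by the maximum principle it vanishes identically. Therefore
\begin{equation}\label{eq:rate}
\text{every rate $v$ of $(q_k-q_{k-1})$ along $\mathcal K$ equals $\log|z|$ in $\mathcal A$.}
\end{equation}

(1) Take a subsequence of $\mathcal K$ that realizes the lower limit, and along which $q_k$, $q_{k-1}$ and their difference have rates $u$, $u'$ and $v$ in $\C^*$. Lemma~\ref{lem:normal} applies to $u$, $u'$ and $\tilde v=v-\log|z|$. Divide the inequality $v\le\max(u,u')$ by $\log|z|$ and let $|z|\downarrow1$. This gives
\begin{equation}\label{eq:max}
\max(\varrho_u,\varrho_{u'})\ge1+\varrho_{\tilde v}\ge1\quad\text{almost everywhere on }\Gamma .
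\end{equation}
Hence $\mu_u+\mu_{u'}\ge\omega_1$, and \eqref{eq:szego} follows from weak convergence.

(2) Take rates of $q_k-\det F$ and $q_{k-1}-\det F$ along $\mathcal K$. In $\mathcal A$ both are at most $\log|z|$, and their maximum is $\log|z|$ by \eqref{eq:rate}. By the maximum principle, one of them equals $\log|z|$.

Fix $M$ and put $\kappa_i=1+i/M^2$ for $1\le i\le M$. By the hypothesis and the previous paragraph, for $k$ in a subsequence we can choose $k_i\in\mathcal K\cup(\mathcal K-1)$ such that
\[
k_i/k\to\kappa_i,\qquad k^{-1}\log|q_{k_i}-\det F|\to\kappa_i\log|z|\quad\text{in }\mathcal A .
\]
We may assume that $k_i^{-1}\log|q_{k_i}|\to u_i$ in $\C^*$. For $i<j$, the rate of $q_{k_i}-q_{k_j}$ is $\kappa_i\log|z|$ in $\mathcal A$. As in \eqref{eq:max}, we get $\max(\kappa_i\varrho_{u_i},\kappa_j\varrho_{u_j})\ge1$ almost everywhere. Thus the $M$ sets $\{\varrho_{u_i}<1/\kappa_M\}$ are essentially disjoint, and one of them has $\omega_1$-measure at most $1/M$. For this $i$, we have $\mu_{u_i}(E)\ge\omega_1(E)-2/M$ for every Borel set $E$. The weak limits of $N_k/k$ form a weakly compact set, so it remains to let $M\to\infty$.
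\end{proof}

The constant in \eqref{eq:szego} cannot be increased, as is shown by the scalar series $\sum_j z^{j!}$.

\subsection{Transcendental determinants}
If the test fails at every $z_0$, then $F(z)$ is a critical point of the determinant on an affine space that varies holomorphically across $\Gamma$. This forces an algebraic equation.

\begin{theorem}\label{thm:trans}
Let $F$ be holomorphic in $\Omega$, and suppose that $\det F$ is transcendental over $\OO$. Then every point of $\Gamma$ is a cluster point, and there is an infinite set $\mathcal K$ such that \eqref{eq:szego} holds for all open $U\subset\C^*$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:probe}, it suffices to find a probe that is not in $\OO$. Suppose that there is none. Let $\mathcal V$ be the linear span of all the matrices $F(z_0)^{-1}$, so that $\tr(VF)\in\OO$ for $V\in\mathcal V$. Let $U_1,\dots,U_s$ be a basis of
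\[
\mathcal U=\{X\in\C^{n\times n}:\tr(VX)=0\text{ for all }V\in\mathcal V\},
\]
and let $\Pi$ be a linear projection of $\C^{n\times n}$ with kernel $\mathcal U$. Each entry of $\Pi X$ is a linear functional of $X$ that vanishes on $\mathcal U$, so it equals $\tr(VX)$ for some $V\in\mathcal V$. Consequently
\[
F=G+\sum_{i=1}^sh_iU_i,
\]
where $G=\Pi F$ has entries in $\OO$ and the $h_i$ are holomorphic in $\Omega$. By the definition of $\mathcal U$, we have $\tr(\adj F(z)\,U_i)=0$ identically.

Let $\mathbb K$ be the field of fractions of $\OO$, and let $\mathbb L=\mathbb K(h_1,\dots,h_s)$. Both are fields of meromorphic functions on $\Omega$. Complete $\det F$ to a transcendence basis of $\mathbb L$ over $\mathbb K$. In characteristic zero, derivations extend to algebraic extensions. Hence there is a derivation $\delta$ of $\mathbb L$ that vanishes on $\mathbb K$ and satisfies $\delta(\det F)=1$. But Jacobi's formula gives
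\[
\delta(\det F)=\tr(\adj F\cdot\delta F)=\sum_i\delta(h_i)\tr(\adj F\cdot U_i)=0,
\]
a contradiction.
\end{proof}

\subsection{Algebraic determinants}
A scalar series with long gaps can have a subsequence of truncations that converges beyond the circle of convergence~\cite{Po}, but the full sequence never does. A determinant can combine several series whose gaps occur at different places. We first show this in an example.

\begin{example}\label{ex:five}
Let $g(z)=z^{25}(1+z)/2$ and $X(w)=\prod_{j\ge0}(1+w^{4^j})$. Then $X(w)X(w^2)=1/(1-w)$, and the positive exponents of $X$ lie in the intervals $[4^j,\frac43\cdot4^j]$. On $\D$ define
\[
a=\frac{1-g^5}{1-z}X(g^5),\quad b=X(g^{10}),\quad c=\frac{1-g^7}{1-z}X(g^7),\quad d=X(g^{14}),
\]
so that $ab=cd=1/(1-z)$. Put
\[
F=\begin{pmatrix}a&0&1&0&0\\-1&b&0&0&0\\0&-1&z-1&0&1\\0&0&-1&c&0\\0&0&0&-1&d\end{pmatrix}.
\]
Then $\det F=ab+cd-(1-z)abcd=1/(1-z)$, and for $k\ge1$
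\[
1-(1-z)q_k=\bigl(1-(1-z)a_{[k]}b_{[k]}\bigr)\bigl(1-(1-z)c_{[k]}d_{[k]}\bigr).
\]
Expand the four series in powers of $g$. For $a$ and $b$, all but finitely many terms have their exponents inside one of the intervals $[125\cdot2^t,174\cdot2^t]$. For $c$ and $d$ the intervals are $[175\cdot2^t,243\cdot2^t]$. Hence, for each large $k$, at least one of the two pairs is truncated between complete terms.

Near a point of $\Gamma\setminus\{1\}$ we have $|g|<1$, so the corresponding factor is $O(\theta^k)$ with $\theta<1$. For any $\eta>0$, the other factor is $O((1+\eta)^k)$ close enough to $\Gamma$. Thus $q_k\to1/(1-z)$ in a neighbourhood of $\overline\D\setminus\{1\}$, and $1$ is the only cluster point in $\overline\D$.
\end{example}

To treat an arbitrary algebraic determinant we need three lemmas. The first replaces the product formula for $1/(1-w)$.

\begin{lemma}\label{lem:gaps}
Let $s$ be a positive integer and $I_s=\bigcup_{t\ge0}[s2^t,1.05\,s2^t]$. Every function $H(w)$ holomorphic in $\D$ is a polynomial in $w$ and in finitely many functions holomorphic in $\D$ whose Taylor exponents all lie in $I_s$.
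\end{lemma}
\begin{proof}
Let $b=2^{15}$. Call an integer $m$ admissible if $s2^t\le m\le1.01\,s2^t$ for some $t\ge0$. Fix such an $m$ and put $m_j=mb^j$. Let $\mathcal D(M,\theta)$ be the set of series $\sum_{j\ge0}\xi_j(w)w^{Mm_j}$, where $\xi_j$ is a polynomial of degree at most $\theta m_j$ whose coefficients have $\ell^1$ norm at most $\eu^{o(m_j)}$. These series converge absolutely in $\D$.

With $Y=\sum_jw^{m_j}\in\mathcal D(1,0)$, we have
\begin{align*}
\sum_j\xi_jw^{(M+1)m_j}=Y\sum_j\xi_jw^{Mm_j}&-\sum_j\Bigl(\xi_j\sum_{i<j}w^{m_i}\Bigr)w^{Mm_j}\\
&-\sum_j\Bigl(\sum_{i<j}\xi_iw^{Mm_i}\Bigr)w^{m_j}.
\end{align*}
Therefore
\[
\mathcal D(M+1,\theta)\subset Y\mathcal D(M,\theta)+\mathcal D(M,\theta+1/b)+\mathcal D(1,(M+\theta)/b).
\]
Since $201/b<0.01$, iteration shows that for $M\le200$ the set $\mathcal D(M,0.01)$ lies in the algebra generated by $\mathcal D(1,0.02)$. The series in $\mathcal D(1,0.02)$ have exponents in $I_s$, because $1.01\cdot1.02<1.05$.

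It remains to decompose $H$. Given a large real number $l$, choose $t$ with $100s2^t\le l<200s2^t$, and put $M=\lfloor l/(s2^t)\rfloor$ and $m=\lfloor l/M\rfloor$. Then $m$ is admissible and
\[
Mm\le l<Mm+M\le(M+0.01)m.
\]
So, for a large $l_0$, finitely many intervals $[Mm,(M+0.01)m]$ of this kind cover $[l_0,bl_0]$. Their dilates by the powers of $b$ cover $[l_0,\infty)$. Assign each term of $H$ of degree at least $l_0$ to one dilate containing its exponent. This writes $H$ as a polynomial plus finitely many series, each in $\mathcal D(M,0.01)$ for some admissible $m$ and some $M\le200$.
\end{proof}

For a finite nonempty set $\Sigma\subset\Gamma$, define the slit domain
\[
\Sl=\Omega_\varepsilon\setminus\{t\sigma:\sigma\in\Sigma,\ t\ge1\}.
\]

\begin{lemma}\label{lem:over}
There are an open set $\Lambda$, with $(\Omega\cup\Gamma)\setminus\Sigma\subset\Lambda\subset\Sl$, and pairwise disjoint sets $J_4,J_5,J_6$ of integers with the following property. Say that $x$ has \emph{type $s$} if it is holomorphic in $\D\cup\Lambda$ and $x_{[k]}\to x$ geometrically on compact subsets of $\Lambda$ as $k\to\infty$ outside $J_s$. Then, for each $s\in\{4,5,6\}$, every function $h$ holomorphic in $\Sl$ agrees on $\Lambda$ with a polynomial in functions of type $s$ and functions holomorphic in $\Omega_\varepsilon$.
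\end{lemma}
\begin{proof}
For small $c>0$, the Fej\'er--Riesz theorem gives a polynomial $\gamma$ without zeros in $\overline\D$ such that $|\gamma|^2=1-c\prod_{\sigma\in\Sigma}|z-\sigma|^2$ on $\Gamma$. Choose $\varepsilon'<\varepsilon$ such that $\gamma$ has no zeros in $|z|\le1+\varepsilon'$. Put $g=z^L\gamma$. Here $L\ge20\deg\gamma$ is so large that $|g|$ has positive radial derivative in $0<|z|\le1+\varepsilon'$ and exceeds $1$ on the outer circle of this set. The domain
\[
\Lambda_0=\{|z|<1+\varepsilon':|g(z)|<1\}
\]
is starlike, contains $\overline\D\setminus\Sigma$, and misses the slits. Put $\Lambda=\Lambda_0\cap\Omega_\varepsilon$, and let $J_s$ be the set of integers in $\bigcup_{t\ge0}[Ls2^t,1.11\,Ls2^t]$. The sets $J_4,J_5,J_6$ are disjoint.

Let $X$ be holomorphic in $\D$ with exponents in $I_s$. The exponents of $g^l$ lie in $[Ll,1.05\,Ll]$, and $1.05^2<1.11$. Hence, for $k\notin J_s$,
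\[
(X\circ g)_{[k]}=X_{[\lfloor k/L\rfloor]}\circ g .
\]
It follows that $X\circ g$ has type $s$.

The part of $h$ with negative exponents is holomorphic in $\Omega_\varepsilon$. After subtracting it, we may assume that $h$ is holomorphic in $\Lambda_0$. Write $(g(\zeta)-g(z))/(\zeta-z)=\sum_iz^ie_i(\zeta)$, a finite sum. Cauchy's formula on the level curves $|g|=t$ in $\Lambda_0$ gives
\[
h(z)=\sum_iz^iH_i(g(z)),\qquad H_i(w)=\frac1{2\pi\iu}\oint_{|g|=t}\frac{h(\zeta)e_i(\zeta)}{g(\zeta)-w}\,d\zeta\quad(|w|<t<1).
\]
The $H_i$ do not depend on $t$ and are holomorphic in $\D$. We conclude by applying Lemma~\ref{lem:gaps} to them.
\end{proof}

Thus $h$ has three representations, and for each $k$ at least two of them are accurate beyond $\Gamma$. An algebraic equation allows a polynomial to take a majority vote among them.

\begin{lemma}\label{lem:vote}
Let $f$ be algebraic over $\OO$, and let $\Sigma\ne\emptyset$ be its set of singular points on $\Gamma$. For small $\varepsilon$, the function $f$ extends to $\Sl$, and there exist
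\begin{itemize}
\item a holomorphic map $\mathbf y\colon\Sl\to\C^2$, and
\item a polynomial $V(\mathbf a_1,\mathbf a_2,\mathbf a_3)$ in three vectors of $\C^2$, with coefficients holomorphic in $\Omega_\varepsilon$,
\end{itemize}
such that, at every $z\in\Sl$, we have $V=f(z)$ whenever at least two of the $\mathbf a_i$ equal $\mathbf y(z)$.
\end{lemma}
\begin{proof}
Let $p\in\OO[Y]$ be a nonzero polynomial of minimal degree with $p(f)=0$. The resultant of $p$ and $p'=\partial p/\partial Y$ is a nonzero element of $\OO$. Choose $\varepsilon$ so that the coefficients of $p$ are holomorphic in $\Omega_\varepsilon$ and the resultant has no zeros in $1<|z|<1+\varepsilon$. In this annulus the roots of $p$ are finite and simple, so $f$ continues analytically to $\Sl$.

The zeros of $p'(f)$ in $\Sl$ are zeros of the resultant, so they form a discrete subset of $\Omega_\varepsilon$. By the theorems of Weierstrass and Mittag-Leffler, there are functions $\beta,r$ holomorphic in $\Omega_\varepsilon$ such that $\beta$ has exactly these zeros, with the same multiplicities, and $(f-r)/\beta^2$ is holomorphic in $\Sl$. Then $\beta^2$ divides $p(r)$ and $\beta$ divides $p'(r)$. Hence
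\[
Q(Y)=\beta^{-2}p(r+\beta Y)
\]
has coefficients holomorphic in $\Omega_\varepsilon$. The function $y=(f-r)/\beta$ satisfies $Q(y)=0$, and $Q'(y)=p'(f)/\beta$ has no zeros in $\Sl$. Put $\mathbf y=(y,1/Q'(y))$.

For $\mathbf a_i=(a_i,b_i)$, define the polynomials
\[
E_{ij}=b_i\,\frac{Q(a_i)-Q(a_j)}{a_i-a_j},\qquad \Theta_{ij}=a_iE_{ij}-b_iQ(a_i)=a_jE_{ij}-b_iQ(a_j).
\]
If at least one of $\mathbf a_i,\mathbf a_j$ equals $\mathbf y$, then $\Theta_{ij}=yE_{ij}$. If both do, then $E_{ij}=1$. Set
\[
V=r+\beta\bigl[\Theta_{12}+(1-E_{12})\Theta_{23}+(1-E_{12})(1-E_{23})\Theta_{31}\bigr].
\]
When two arguments equal $\mathbf y$, every pair contains one of them. The bracket is then $y\bigl(1-(1-E_{12})(1-E_{23})(1-E_{31})\bigr)=y$, and $V=f$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $f$ be holomorphic in $\Omega$ and algebraic over $\OO$, and let $\Sigma\ne\emptyset$ be its set of singular points on $\Gamma$. Then there are an integer $n$ and a holomorphic function $F\colon\Omega\to\C^{n\times n}$ with $\det F=f$ such that the whole sequence $\det P_k$ converges locally uniformly in a neighbourhood of $(\Omega\cup\Gamma)\setminus\Sigma$. The cluster points on $\Gamma$ form a finite set, consisting of $\Sigma$ and the zeros of $f$ on $\Gamma\setminus\Sigma$.
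\end{theorem}
\begin{proof}
Take $V$ and $\mathbf y$ from Lemma~\ref{lem:vote}. By Lemma~\ref{lem:over}, represent both components of $\mathbf y$ with functions of type $4$, of type $5$ and of type $6$. Substitute these three representations for the three arguments of $V$. We obtain
\[
f=\Phi(x_1,\dots,x_m)\quad\text{on }\Lambda,
\]
where $\Phi$ is a polynomial with complex coefficients. Each $x_i$ either is holomorphic in $\Omega_\varepsilon$ or is assigned one type. Variables from different representations are kept distinct. By Lemma~\ref{lem:vote}, the value of $\Phi$ remains $f(z)$ if the variables of any single type are replaced by arbitrary numbers.

Every complex polynomial is the determinant of a matrix of affine linear forms~\cite{Va}. Write $\Phi(X)=\det(A_0+\sum_iX_iA_i)$ with constant matrices $A_i$, and put $F=A_0+\sum_ix_iA_i$. Then $\det F=f$. Since truncation is linear,
\[
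q_k=\Phi\bigl((x_1)_{[k]},\dots,(x_m)_{[k]}\bigr).
\]

Let $K\subset\Lambda$ be a closed disk centered at a point of $\Gamma\setminus\Sigma$. Each $k$ lies in at most one set $J_s$. Apart from the variables of that type, all truncations are within $C\theta^k$ of their limits on $K$, where $\theta<1$. Since the functions with a type are holomorphic in $\D$, for any $\eta>0$ their truncations are $O((1+\eta)^k)$ on $|z|\le1+\eta/2$. On the part of $K$ in this disk we therefore have
\[
|q_k-f|\le C'\theta^k(1+\eta)^{k\deg\Phi}.
\]
This tends to zero when $\eta$ is small, which proves the convergence.

The description of the cluster points follows from Hurwitz's theorem and Lemma~\ref{lem:few}. The zeros of $f$ are zeros of the constant coefficient of $p$, a nonzero element of $\OO$, so only finitely many lie on $\Gamma$.
\end{proof}

Together, Theorems~\ref{thm:trans} and~\ref{thm:alg} give the characterization announced in the abstract.

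\begin{corollary}
Let $f$ be holomorphic in $\Omega$ with a singular point on $\Gamma$. The following are equivalent:
\begin{enumerate}
\item for every $n$ and every holomorphic $F\colon\Omega\to\C^{n\times n}$ with $\det F=f$, every point of $\Gamma$ is a cluster point;
\item $f$ is transcendental over $\OO$.
\end{enumerate}
\end{corollary}

\section{Tropical roots and the eigenvalues of holonomic functions}\label{sec:hol}

We call $F$ \emph{holonomic} if its entries are annihilated by a nonzero linear differential operator $\mathcal L$ with polynomial coefficients. Rational and algebraic functions, $\eu^z$, logarithms and Bessel functions are holonomic, and so are their sums and products. In this section $R=\infty$ is allowed, and a disk is replaced by the punctured disk.

\subsection{The tropical polynomial of a truncation}
Define functions $d_{j,k}$ by
\[
\det\bigl(F(z)-t\,T_k^+(z)-t^{-1}T_k^-(z)\bigr)=\sum_{j=-n}^nd_{j,k}(z)\,t^j .
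\]
Fix any closed disk $K\subset\Omega$ of positive radius, and put
\begin{equation}\label{eq:trop}
\mathsf t_k(x)=\max_{|j|\le n}c_{j,k}x^j,\qquad c_{j,k}=\max_{z\in K}\bigl|z^{-jk}d_{j,k}(z)\bigr|^{1/k}.
\end{equation}
This is a max-times tropical Laurent polynomial with at most $2n+1$ terms, however large $k$ is. Its positive tropical roots are its points of nondifferentiability $\alpha>0$. The multiplicity $m_\alpha$ is the jump of the maximizing exponent at $\alpha$. Thus the Riesz measure of $\log\mathsf t_k(|z|)$ in $\C^*$ is $\sum_\alpha m_\alpha\omega_\alpha$.

\subsection{The limit distribution}
The main point is that cancellations in $d_{j,k}$ cannot depend on the argument of $z$ at an exponential scale. This is a consequence of the next lemma. The last step of its proof uses the method of~\cite{BR}.

\begin{lemma}\label{lem:ode}
Let $J$ be a real diagonal matrix, $A(z)$ a rational matrix function, and $\ell$ a constant row vector. Let $Z_k$ be holomorphic solutions of
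\[
zZ_k'=(kJ+A(z))Z_k
\]
in a domain of $\C^*$. If $u\not\equiv-\infty$ is a rate of $(\ell Z_k)$, then $\partial u/\partial\theta=0$, where $z=r\eu^{\iu\theta}$.
\end{lemma}
\begin{proof}
We first find a scalar equation for $g_k=\ell Z_k$. Let $\mathcal R=\C(z)[h]$, and let $\mathcal F$ be the module of row vectors over $\mathcal R$. For $m\in\mathcal F$ put
\[
\mathsf Dm=m(J+hA)+hz\,\partial m/\partial z.
\]
At $h=1/k$ we have $(\mathsf Dm)Z_k=\vartheta(mZ_k)$, where $\vartheta=k^{-1}z\,d/dz$.

Let $p$ be the characteristic polynomial of $J$. The map $\mathsf D$ commutes with multiplication by $h$, and $\mathsf Dm\equiv mJ$ modulo $h$. Hence $p(\mathsf D)^s\ell\in h^s\mathcal F$ for every $s$. Let $\mathcal M$ be the submodule generated by all the $\mathsf D^i\ell$. Since $\mathcal R$ is a principal ideal domain, the Smith normal form shows that $\mathcal M\cap h^s\mathcal F\subset h\mathcal M$ for large $s$. For such an $s$ there are finitely many $a_i\in\mathcal R$ with
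\begin{equation}\label{eq:scalar}
p(\vartheta)^sg_k=\frac1k\sum_ia_i(z,1/k)\,\vartheta^ig_k .
\end{equation}

We now divide by $g_k$ and pass to the limit. By Lemma~\ref{lem:compact}, $w_k=\vartheta g_k/g_k$ converges in $L^1_{\rm loc}$ to
\[
w=2z\frac{\partial u}{\partial z}=r\frac{\partial u}{\partial r}-\iu\frac{\partial u}{\partial\theta}.
\]
The functions $k^{-1}\log|g_k|$ are bounded in $L^1_{\rm loc}$. Hence, locally, $g_k'/g_k=\sum_\nu(z-\zeta_\nu)^{-1}+\eta_k$, where the sum has $O(k)$ terms and $\eta_k$ is holomorphic and $O(k)$. For $l\ge1$ and $\sigma=3/(2l+2)<1$, integration over a disk gives
\[
\iint\Bigl|\sum_\nu(z-\zeta_\nu)^{-l-1}\Bigr|^\sigma\le\sum_\nu\iint|z-\zeta_\nu|^{-3/2}=O(k).
\]
So $k^{-l-1}(g_k'/g_k)^{(l)}\to0$, and hence $\vartheta^lw_k\to0$, locally in measure.

The quotient $\vartheta^ig_k/g_k$ equals $w_k^i$ plus a fixed polynomial in $w_k,\vartheta w_k,\dots$ in which every monomial contains a derivative. Thus it tends to $w^i$ locally in measure. By \eqref{eq:scalar}, $p(w)^s=0$ almost everywhere. The roots of $p$ are real, so $w$ is real and $\partial u/\partial\theta=0$.
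\end{proof}

\begin{theorem}\label{thm:law}
Let $F$ be regular and holonomic. For every continuous function $\phi$ with compact support in $\C^*$,
\[
\lim_{k\to\infty}\Bigl(\frac1k\int\phi\,dN_k-\sum_\alpha m_\alpha\int\phi\,d\omega_\alpha\Bigr)=0,
\]
where the sum is over the positive tropical roots $\alpha$ of $\mathsf t_k$, with multiplicities $m_\alpha$.
\end{theorem}
\begin{proof}
Cut $\C^*$ into open sectors along the positive axis and the rays through the nonzero zeros of the leading coefficient of $\mathcal L$. Let $W$ be the union of $\Omega$ and these sectors. It is a domain of full measure, and $F$ continues analytically to it.

The operator $\mathcal L$ shifts exponents by at most some constant $d$, and $\mathcal LT_k^+=-\mathcal L(F-T_k^+)$. Hence $z^{-k}\mathcal LT_k^+$ is a Laurent polynomial with exponents in $[-d,d]$. The same holds for $z^k\mathcal LT_k^-$. In particular, $T_k^\pm$ and $d_{j,k}$ also continue to $W$.

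Form a vector $Y_k$ from the following functions:
\begin{itemize}
\item the entries of $F$, $T_k^+$ and $T_k^-$, with their derivatives of order less than that of $\mathcal L$;
\item the monomials $\beta z^{\pm k}$, where $\beta$ runs over the entries of the $2d+1$ coefficients of $z^{\mp k}\mathcal LT_k^\pm$.
\end{itemize}
Then $zY_k'=(kJ+A(z))Y_k$, where $J$ is diagonal with entries $0,\pm1$, the matrix $A$ is rational, and neither depends on $k$. The tensor power $Z_k=Y_k^{\otimes n}$ satisfies a system as in Lemma~\ref{lem:ode}. Since $d_{j,k}$ is a fixed homogeneous polynomial of degree $n$ in $Y_k$, we have $d_{j,k}=\ell_jZ_k$ for a constant row vector $\ell_j$.

Next, for each $r\in(R_1,R)$ we have $\|T_k^\pm(z)\|\le C(|z|/r)^{\pm k}$ locally uniformly in $W$. For $T_k^+$ this follows from its series if $|z|\le r$, and from $T_k^+=T_0^+-\sum_{j=1}^kB_jz^j$ if $|z|\ge r$. The case of $T_k^-$ is symmetric. Therefore
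\begin{equation}\label{eq:bound}
|z^{-jk}d_{j,k}(z)|\le Cr^{-jk}\quad\text{locally uniformly in }W.
\end{equation}

Let $v\not\equiv-\infty$ be a rate of $(z^{-jk}d_{j,k})$. By Lemma~\ref{lem:ode}, on each sector $v$ depends only on $|z|$. Being subharmonic, it is there a convex function of $\log|z|$ on the whole real line. By \eqref{eq:bound} it is bounded above, so it is constant on each sector. Thus $\nabla v=0$ almost everywhere. Since $\nabla v\in L^1_{\rm loc}$ and $W$ is connected, $v$ is constant in $W$.

Every subsequence now has a further subsequence along which $z^{-jk}d_{j,k}$ has a constant rate $\log c_j\in[-\infty,\infty)$ for each $j$, and $q_k$ has a rate $u$. By Lemma~\ref{lem:compact} and $L^1$ convergence on $K$, we have $c_{j,k}\to c_j$. Moreover, $c_0=1$, because $d_{0,k}\to\det F$ in $\Omega$.

We have $q_k=\sum_jd_{j,k}$. Outside finitely many circles, the maximum of $c_j|z|^j$ is attained only once. Hence
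\[
u(z)=\log\max_jc_j|z|^j.
\]
This is also the locally uniform limit of $\log\mathsf t_k(|z|)$. Thus $N_k/k$ and $\sum_\alpha m_\alpha\omega_\alpha$ both converge weakly to $\mu_u$ along this subsequence, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor:hol}
Let $F$ be regular and holonomic, let $R<\infty$, and suppose that $\det F$ has a singular point on $\Gamma$. Then a subsequence of $N_k/k$ converges weakly to a measure that coincides near $\Gamma$ with $m\,\omega_R$, for an integer $1\le m\le n$. In particular, every point of $\Gamma$ is a cluster point.
\end{corollary}
\begin{proof}
The limit points $(c_j)$ of the coefficient vectors in \eqref{eq:trop} form a compact set. They satisfy $c_0=1$ and, by \eqref{eq:bound}, $c_j\le r^{-j}$ for all $r\in(R_1,R)$. If some limit point has $c_j=R^{-j}$ for some $j>0$, then $R$ is a root of the limiting tropical polynomial, with multiplicity at most $n$. The claim then follows from Theorem~\ref{thm:law}.

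Otherwise, by compactness, all the limiting tropical polynomials equal $1$ on a fixed neighbourhood of $R$. Then $N_k(U)=o(k)$ for every small disk $U$ centered on $\Gamma$. By Lemma~\ref{lem:few}, $\det F$ has no singular point on $\Gamma$, a contradiction.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Updating the constant coefficient}
Changes of finitely many coefficients, and their effect on the Newton polygon, were studied in~\cite{NNR}. A generic change of one coefficient restores Jentzsch's theorem, with no assumption on the determinant.

\begin{corollary}
Let $F$ be holomorphic in $\Omega$, not necessarily regular, with outer radius of convergence exactly $R<\infty$. For all $A\in\C^{n\times n}$ outside a proper algebraic subset, $F+A$ is regular and satisfies conclusion \textup{(1)} of Theorem~\ref{thm:probe} for some infinite set $\mathcal K$.
\end{corollary}
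\begin{proof}
The matrices $V$ with $\tr(VF)\in\OO$ form a proper linear subspace. Fix $z_0\in\Omega$. For $A$ outside a proper algebraic subset, $F(z_0)+A$ is invertible and its inverse is not in this subspace. The probe of $F+A$ at $z_0$ then has outer radius $R$.
\end{proof}

\subsection{Problems in split form}
Consider a regular function
\[
F(z)=A(z)+\sum_{i=1}^s(1-z/\zeta_i)^{\beta_i}A_i,
\]
expanded at the origin, where $A(z)$ is a matrix polynomial and no $\beta_i$ is a nonnegative integer. Let $\mathcal N$ be the set of multi-indices $\nu$ such that $t^\nu$ occurs in $\det(F(z)+\sum_it_iA_i)$ with a coefficient that is not identically zero in $z$. Assume that the numbers $\prod_i|\zeta_i|^{\nu_i}$ are distinct for distinct $\nu\in\mathcal N$ of the same total degree. This is automatic if $s=2$ and $|\zeta_1|\ne|\zeta_2|$.

On $K$, the $k$th root of the modulus of the tail of $(1-z/\zeta_i)^{\beta_i}$ tends uniformly to $|z/\zeta_i|$. Thus each nonzero $d_{j,k}$ has a single dominant term, and $\mathsf t_k$ converges to
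\[
\mathsf t(x)=\max_{\nu\in\mathcal N}\ \prod_i(x/|\zeta_i|)^{\nu_i}.
\]
By Theorem~\ref{thm:law}, the whole sequence $N_k/k$ converges weakly in $\C^*$ to $\sum_\alpha m_\alpha\omega_\alpha$, where the sum is over the tropical roots of $\mathsf t$. These roots need not be moduli of singular points.

\begin{example}
Let
\[
F(z)=\begin{pmatrix}\sqrt{1-z}&\sqrt{1-z/2}\\ \sqrt{1-z/2}&1\end{pmatrix}.
\]
Here $\mathcal N=\{(0,0),(1,0),(0,1),(0,2)\}$, so $\mathsf t(x)=\max(1,x,x^2/4)$. The tropical roots are $1$ and $4$, both simple. Of the $2k$ eigenvalues of $P_k$, asymptotically half are equidistributed on $|z|=1$ and half on $|z|=4$. Only $o(k)$ lie near the circle through the branch point $2$.
\end{example}

\subsection{Chebyshev series}
Let $G$ be regular and holomorphic inside the Bernstein ellipse $E_R$, the image of $|z|=R>1$ under $x=(z+z^{-1})/2$. Put $F(z)=G(x)$ on $R^{-1}<|z|<R$. Then $P_k(z)=G_k(x)$, where $G_k$ is the truncated Chebyshev series of $G$. Moreover, $F$ is holonomic if $G$ is. Theorems~\ref{thm:trans} and~\ref{thm:law} and Corollary~\ref{cor:hol} therefore give the following.

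\begin{corollary}
Suppose that $\det G$ has a singular point on $E_R$, and that either $\det G$ has no Puiseux expansion at this point or $G$ is holonomic. Then the eigenvalues of the $G_k$ accumulate at every point of $E_R$. If $G$ is holonomic, every weak limit in $\C$ of their counting measures divided by $k$ is a sum of equilibrium measures of at most $n$ Bernstein ellipses, with repetitions allowed.
\end{corollary}

\section{Conclusion}
Among the functions with a singular point on the outer circle, we characterized the determinants that force Jentzsch's theorem for matrix Laurent series of every size. They are those that are transcendental over $\OO$. For regular holonomic functions we also found the limit distribution of the eigenvalues of the truncations in $\C^*$, in terms of a tropical polynomial with at most $2n+1$ terms.

Some questions remain. We do not know the smallest size for which Jentzsch's theorem can fail although the determinant is singular on the circle; by Example~\ref{ex:five} it is at most five. We also do not know whether the extra hypothesis in Theorem~\ref{thm:probe}(2) can be removed. Finally, our results concern truncated series. They do not cover interpolants, and they do not describe the eigenvalues that escape to infinity, such as the spurious eigenvalues of entire functions.

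\end{document}
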